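# Decoupled random steps reach approximate second-order stationary points without a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gratton, Royer and Vicente showed that a decoupled trust-region method finds a point with gradient norm below $\varepsilon_{\rm C}$ and Hessian eigenvalues above $-\varepsilon_{\rm E}$ in $\mathcal O(\max\{\varepsilon_{\rm C}^{-2},\varepsilon_{\rm E}^{-3}\})$ iterations. Their result requires a Lipschitz Hessian, and we remove this requirement. For a function on $\mathbb R^n$ that is bounded below and has an $L$-Lipschitz gradient, a randomized method with exact evaluations meets the same two conditions in $\mathcal O(\varepsilon_{\rm C}^{-2}\varepsilon_{\rm E}^{(3-n)/2}+\varepsilon_{\rm E}^{-n})$ expected iterations, with a constant depending on $n$. The original bound thus holds without any continuity of the Hessian when $n\le3$, and we prove that no method attains it on this class when $n\ge4$. More precisely, for $\varepsilon_{\rm E}<L$, the minimax expected number of Hessian evaluations is exactly $(1+L/\varepsilon_{\rm E})^n$ among methods that verify their output and have uniformly bounded expected cost.

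We also study a weaker test, applied to an average of Hessians within a fixed distance of the output. For this test, $\tilde{\mathcal O}(\max\{\varepsilon_{\rm C}^{-2},\varepsilon_{\rm E}^{-3}\})$ expected evaluations suffice in every dimension, with logarithmic dependence on $n$. The bound becomes $\tilde{\mathcal O}(\max\{\varepsilon_{\rm C}^{-3/2},\varepsilon_{\rm E}^{-2}\})$ if the Hessian is Lipschitz.

**Mathematics Subject Classification** 65K05 · 90C26 · 90C60

## 1 Introduction

### 1.1 Problem description and motivation

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

with a starting point $x_0$, under the following hypotheses.

**Assumption 1.1** The function $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.

**Assumption 1.2** One has $f(x_0)-\inf f\le\Delta$ for some $\Delta\in(0,\infty)$.

By Rademacher's theorem, the Hessian exists almost everywhere. Where it exists, it is symmetric and has norm at most $L$. Given $\varepsilon_{\rm C}>0$ and $\varepsilon_{\rm E}\in(0,L)$, we seek a point $x$ at which the Hessian exists and

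$$\|\nabla f(x)\|<\varepsilon_{\rm C},\qquad \lambda_{\min}(\nabla^2f(x))>-\varepsilon_{\rm E}.\tag{1.2}$$

Assuming also that the Hessian is Lipschitz, Gratton, Royer and Vicente [11, Theorem 3.1] reach (1.2) in

$$\mathcal O\big(\max\{\varepsilon_{\rm C}^{-2},\varepsilon_{\rm E}^{-3}\}\big)\tag{1.3}$$

iterations by computing first-order and second-order steps separately. Cubic regularization and related trust-region methods achieve $\mathcal O(\max\{\varepsilon_{\rm C}^{-3/2},\varepsilon_{\rm E}^{-3}\})$ [5, 9, 16]. These last two exponents are optimal in high dimension, even for randomized methods [1, 4, 7]. For a $\nu$-Hölder Hessian, the curvature term becomes $\varepsilon_{\rm E}^{-(2+\nu)/\nu}$ [6, 14], whose exponent diverges as $\nu\to0$.

All these upper bounds use the fact that negative curvature persists over a controlled distance. Assumption 1.1 gives no such control. It covers, for example, Huber losses and squared hinge terms, whose Hessians are discontinuous. Recent work on this class therefore uses Goldstein-type conditions, which pool second-order information over a neighborhood. Lei et al. [15] reach such a condition by a zeroth-order smoothing method, with dimension-dependent estimates. Guan and So [13] prove that deterministic zero-respecting methods have no finite guarantee for a condition of this type. We know of no earlier complexity bound for the pointwise condition (1.2) under Assumptions 1.1 and 1.2 alone.

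### 1.2 Contribution and structure of the paper

We prove three results, all for exact evaluations.

1. A randomized method reaches (1.2) with an expected cost that involves no modulus of continuity of the Hessian (Theorem 3.1). For $n\le3$ it attains (1.3), with no more evaluations per iteration than the method of [11].
2. The minimax expected number of Hessian evaluations is exactly $(1+L/\varepsilon_{\rm E})^n$, among methods that verify their output and have uniformly bounded expected cost. Deterministic methods have no finite bound (Theorem 3.2).
3. If curvature is measured on an average of Hessians within a fixed distance, (1.3) holds in every dimension up to logarithms. Under the smoothness assumptions of [11], the exponents for this weaker test drop to $3/2$ and $2$ (Theorem 4.1).

Section 2 describes the method, and Section 3 gives the upper and lower bounds. Section 4 treats averaged curvature. Section 5 discusses limitations, and the Appendix constructs the hard functions.

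### 1.3 Notation

Norms are Euclidean for vectors and spectral for matrices, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. The closed ball with center $x$ and radius $R$ is $B(x,R)$, and $|A|$ is the Lebesgue measure of a set $A$. We write

$$\kappa=L/\varepsilon_{\rm E}>1.$$

When a bound displays only the tolerances, the problem constants are regarded as fixed. The symbol $\tilde{\mathcal O}$ hides factors $\log(2n)$ and $\log(16\kappa)$, but no other dependence on $n$.

## 2 A trust-region method based on decoupled random steps

The method separates two tasks. One step tries to decrease $f$ on the boundary of a trust region. The other looks for a solution inside it. We will show that when the boundary offers no substantial decrease, solutions fill a definite fraction of the region, however irregular the Hessian may be.

### 2.1 Algorithmic framework

> **Algorithm 2.1**
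>
> Choose $\theta\in(0,1/4]$. Set $R=\varepsilon_{\rm C}/(2\varepsilon_{\rm E})$ and $\tau=\theta\varepsilon_{\rm E}R^2/8$. For $k=0,1,\dots$:
>
> 1. **Boundary step.** Choose a finite poll set $Y_k\subset\partial B(x_k,R)$. If some $y\in Y_k$ satisfies $f(y)\le f(x_k)-\tau$, set $x_{k+1}=y$, call the iteration *successful*, and skip Step 2.
> 2. **Interior step.** Draw $z_k$ uniformly from $B(x_k,R)$. If
> $$f(z_k)+\tfrac{\theta\varepsilon_{\rm E}}2\|z_k-x_k\|^2\le f(x_k)+\tau,$$
> evaluate the gradient and Hessian at $z_k$, and return $z_k$ if it satisfies (1.2). If no point is returned, set $x_{k+1}=x_k$.

The Hessian exists at every $z_k$ with probability one.

### 2.2 Poll sets

Let $h=\sqrt{\theta/(12\kappa)}$. We consider two rules.

* **Random polling.** The set $Y_k$ consists of one point drawn uniformly from the sphere, as in probabilistic direct search [12]. The algorithm then needs neither $L$ nor $\Delta$. Each iteration uses at most two new function values, one gradient and one Hessian.
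* **Net polling.** Every point of the sphere lies within distance $hR$ of $Y_k$. The set and its function values are reused while the iterate is unchanged. This rule needs $L$.

There are constants $c_n,C_n>0$ such that a spherical cap of Euclidean radius $hR$ has relative measure at least $c_nh^{n-1}$, and a net with at most $C_nh^{1-n}$ points exists. We always use a net of this size.

### 2.3 Basic results for step acceptance and termination

Call $x$ *trapped* if $f(y)>f(x)-2\tau$ for every $y\in\partial B(x,R)$. The first lemma uses the vanishing of the tangential gradient at a boundary minimizer, as in gradient flow trapping [3].

**Lemma 2.1** *Let Assumption 1.1 hold, and suppose that $x$ is not trapped. Then there is $y^*\in\partial B(x,R)$ such that $f(y)\le f(x)-\tau$ for all $y\in\partial B(x,R)$ with $\|y-y^*\|\le hR$.*

*Proof* Let $y^*$ minimize $f$ on the sphere, and put $d=f(x)-f(y^*)\ge2\tau$. There is $\xi\in\mathbb R$ with $\nabla f(y^*)=-\xi(y^*-x)$. Assumption 1.1 gives

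$$f(x)\ge f(y^*)+\xi R^2-\tfrac L2R^2,$$

so $\xi\le d/R^2+L/2$. Every $y$ on the sphere satisfies $(y^*-x)^\top(y-y^*)=-\frac12\|y-y^*\|^2$. If also $\|y-y^*\|\le hR$, then

$$f(y)\le f(y^*)+\frac{\xi+L}2\|y-y^*\|^2\le f(x)-d+\frac{dh^2}2+\frac34LR^2h^2.$$

The last term equals $\tau/2$, and $h^2\le1/2$. Hence $f(y)\le f(x)-3d/4+\tau/2\le f(x)-\tau$. □

The second lemma uses the contact-set argument behind the Alexandrov–Bakelman–Pucci estimate and Jensen's lemma; see [8, Lemma A.3] and [18]. We apply it to a sublevel set, which the proximal map sends into itself. This choice gives the optimal constant as $\theta\to0$. Define

$$p_\theta=\Big(\frac{1-2\theta}{1+\kappa}\Big)^n.$$

**Lemma 2.2** *Let Assumption 1.1 hold, and suppose that $x$ is trapped. Put*

$$F(z)=f(z)+\tfrac{\theta\varepsilon_{\rm E}}2\|z-x\|^2,\qquad S=\{z\in B(x,R):F(z)\le f(x)+\tau\}.$$

*Then the points of $S$ satisfying (1.2) form a set of measure at least*

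$$p_\theta\max\big\{|S|,\ (\sqrt\theta/2)^n\,|B(x,R)|\big\}.$$

*Proof* On the sphere, $F=f+4\tau>f(x)+2\tau$. Thus $S$ is a compact subset of the interior of $B(x,R)$. Set

$$\mu=(1-2\theta)\varepsilon_{\rm E},\qquad \rho=\sqrt\theta R/2,\qquad V=S\cup B(x,\rho).$$

Let $G$ consist of all points that minimize $z\mapsto F(z)+\frac\mu2\|z-v\|^2$ over $B(x,R)$ for some $v\in V$. Since $V$ is compact, so is $G$.

Let $z$ be a minimizer associated with $v$. If $v\in S$, then $F(z)\le F(v)\le f(x)+\tau$. If $v\in B(x,\rho)$, then $F(z)\le F(x)+\mu\rho^2/2\le f(x)+\tau$. In both cases $z\in S$. Hence $z$ is an interior minimizer, and

$$\nabla f(z)+\theta\varepsilon_{\rm E}(z-x)+\mu(z-v)=0.\tag{2.1}$$

It follows that

$$\|\nabla f(z)\|\le(\theta\varepsilon_{\rm E}+2\mu)R<2\varepsilon_{\rm E}R=\varepsilon_{\rm C}.$$

If the Hessian exists at $z$, the second-order necessary condition gives $\nabla^2f(z)\succeq-(1-\theta)\varepsilon_{\rm E}I$. Therefore almost every point of $G$ satisfies (1.2).

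By (2.1), the image of $G$ under $z\mapsto z+\mu^{-1}\nabla F(z)$ contains $V$. This map has Lipschitz constant at most

$$\frac{\mu+\theta\varepsilon_{\rm E}+L}{\mu}\le\frac{1+\kappa}{1-2\theta}.$$

A $\Lambda$-Lipschitz map of $\mathbb R^n$ increases measure by at most a factor $\Lambda^n$. Hence $|G|\ge p_\theta|V|$, which proves the claim. □

## 3 Worst case complexity

### 3.1 Upper bounds

**Lemma 3.1** *Under Assumptions 1.1 and 1.2, Algorithm 2.1 has the following properties.*

*(a) At most $\Delta/\tau$ iterations are successful.*

*(b) With random polling, the expected number of iterations at points that are not trapped is at most $\Delta/(\tau c_nh^{n-1})$. With net polling, all such iterations are successful.*

*(c) The expected number of interior steps at trapped points is at most $(2/\sqrt\theta)^n/p_\theta$. The expected number of these steps that evaluate derivatives is at most $1/p_\theta$.*

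*Proof* A successful iteration decreases $f$ by at least $\tau$, and no other iteration moves the iterate. This gives (a).

Suppose that $x_k$ is not trapped. By Lemma 2.1, net polling succeeds, and random polling succeeds with conditional probability at least $c_nh^{n-1}$ given the past. Summing over $k$, taking expectations and using (a) gives (b).

Now condition on everything preceding an interior step at a trapped point. By Lemma 2.2, the probability of termination at that step is at least $p_\theta(\sqrt\theta/2)^n$. It is also at least $p_\theta$ times the probability that derivatives are evaluated. Termination occurs at most once, so summing and taking expectations gives (c). □

**Theorem 3.1** *Let Assumptions 1.1 and 1.2 hold. With either polling rule, Algorithm 2.1 almost surely returns a point satisfying (1.2). With random polling, its expected number of iterations is at most*

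$$C\left[\frac{L\Delta}{\varepsilon_{\rm C}^2}\Big(\frac L{\varepsilon_{\rm E}}\Big)^{(n-3)/2}+\Big(\frac L{\varepsilon_{\rm E}}\Big)^n\right],\tag{3.1}$$

*where $C$ depends only on $n$ and $\theta$. With net polling, (3.1) bounds the expected number of function values, and the expected numbers of gradients and Hessians are each at most*

$$(1-2\theta)^{-n}\,(1+L/\varepsilon_{\rm E})^n.\tag{3.2}$$

*Proof* We have

$$\frac\Delta\tau=\frac{32}{\theta\kappa}\,\frac{L\Delta}{\varepsilon_{\rm C}^2},\qquad h^{1-n}=\Big(\frac{12\kappa}\theta\Big)^{(n-1)/2},\qquad \frac1{p_\theta}\le(4\kappa)^n.$$

For random polling, add the three iteration counts of Lemma 3.1. For net polling, at most $1+\Delta/\tau$ nets are evaluated, each with at most $C_nh^{1-n}$ points. All interior steps then occur at trapped points, so Lemma 3.1(c) bounds the remaining function values and gives (3.2). Finite expected length implies almost sure termination. □

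For $n\le3$, the bound (3.1) implies (1.3). For equal tolerances $\varepsilon$ it is $\mathcal O(\varepsilon^{-n})$, which has a smaller exponent than the Hölder bound $\varepsilon^{-(2+\nu)/\nu}$ whenever $(n-1)\nu<2$. The derivative count (3.2) depends on neither $\varepsilon_{\rm C}$ nor $\Delta$.

The known guarantees for smoother functions can be kept as well. If the Hessian is Lipschitz, alternating iterations of Algorithm 2.1 with an independent run of adaptive cubic regularization [5] gives the smaller of the two bounds, up to a factor of two.

### 3.2 A matching lower bound on Hessian evaluations

Fix $n$, $L$, $\Delta$, $x_0$ and the tolerances. Let $\mathcal F$ be the class of functions satisfying Assumptions 1.1 and 1.2.

An algorithm may know these parameters and use a random seed. Each call asks for the value, the gradient or the Hessian at an arbitrary point. Decisions are measurable functions of the seed and the previous answers, defined for all answer sequences. We require the algorithm to verify its output by evaluating the Hessian there, which adds at most one call.

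Call an algorithm *admissible* if it almost surely returns a point satisfying (1.2) for every $f\in\mathcal F$, and its expected total number of calls is bounded uniformly over $\mathcal F$. Put $p=(1+\kappa)^{-n}$.

**Lemma 3.2** *Fix an algorithm, an integer $N\ge1$ and $\omega\in(0,1)$, and run the algorithm for at most $N$ calls. Let $E_m$ be the event that none of the first $m$ Hessians it receives has smallest eigenvalue above $-\varepsilon_{\rm E}$. There is a random function in $\mathcal F$, independent of the seed, such that*

$$\mathbb P(E_m)\ge(1-p)^m-\omega\qquad(0\le m\le N).$$

*This function is infinitely differentiable, and each of its derivatives is bounded.*

The proof is in the Appendix.

**Theorem 3.2** *Let $N_H$ be the number of Hessian calls. For every $n\ge1$, $\Delta>0$, $\varepsilon_{\rm C}>0$ and $0<\varepsilon_{\rm E}<L$,*

$$\inf_{\text{admissible algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E[N_H]=\Big(1+\frac L{\varepsilon_{\rm E}}\Big)^n.$$

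*No deterministic algorithm is admissible.*

*Proof* The upper bound follows from Theorem 3.1 by letting $\theta\to0$ in (3.2).

Consider an admissible algorithm whose expected total number of calls is at most $N_0$ on $\mathcal F$. It exceeds $N$ calls with probability at most $N_0/N$. If it stops within $N$ calls and $E_m$ occurs, then $N_H>m$. For the random function of Lemma 3.2 and any $m_0\le N$, we obtain

$$\mathbb E[N_H]\ge\sum_{m=0}^{m_0}\Big[(1-p)^m-\omega-\frac{N_0}N\Big].$$

The supremum over $\mathcal F$ is at least this average. Letting $N\to\infty$ and $\omega\to0$, and then $m_0\to\infty$, gives the lower bound $1/p$.

For a deterministic algorithm, take $m=N$ and $\omega<(1-p)^N$. Then some $f\in\mathcal F$ is unsolved after $N$ calls, and $N$ is arbitrary. □

For fixed $n$, $L$ and $\Delta$, the total bound (3.1) is therefore of optimal order whenever $\varepsilon_{\rm C}\ge\varepsilon_{\rm E}^{(n+3)/4}$. This includes equal tolerances in $(0,1)$. The hard functions satisfy the smoothness assumptions of [11]. Thus, for $n\ge4$, the constant in (1.3) cannot be made to depend on $n$, $L$ and $\Delta$ alone, whatever the algorithm.

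## 4 Averaged curvature in high dimension

By Theorem 3.2, a polynomial dependence on $n$ over $\mathcal F$ requires a weaker test. Given $\delta>0$, we now seek a point $x$ together with points $y_1,\dots,y_T\in B(x,\delta)$ such that

$$\|\nabla f(x)\|<\varepsilon_{\rm C},\qquad \lambda_{\min}\Big(\frac1T\sum_{t=1}^T\nabla^2f(y_t)\Big)>-\varepsilon_{\rm E}.\tag{4.1}$$

This Goldstein-type condition excludes any direction whose curvature is at most $-\varepsilon_{\rm E}$ throughout the ball. To cover smoother functions at the same time, let $\nu\in[0,1]$ and $M>0$ satisfy

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu.\tag{4.2}$$

For $\nu>0$ we assume that the Hessian exists everywhere. For $\nu=0$ we take $M=2L$, so that (4.2) adds nothing to Assumption 1.1.

### 4.1 Algorithmic framework

We replace the eigenstep by a Gaussian walk whose covariance is learned from the observed Hessians. This is a second-order counterpart of the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [10], which builds on the random interpolation of [19]. The covariance follows the matrix multiplicative weights rule [2] with an optimistic prediction [17]. Set

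$$\sigma^2=\frac{\delta^2}{2\log(16\kappa)},\qquad T=\left\lceil\Big(\frac{32\log(2n)M^2\sigma^{2\nu}}{\varepsilon_{\rm E}^2}\Big)^{\frac1{1+\nu}}\right\rceil,\qquad r=\frac\sigma{\sqrt T},\qquad \eta=\frac{\sqrt{2\log(2n)/T}}{Mr^\nu}.$$

> **Algorithm 4.1**
>
> Starting from $x=x_0$, repeat:
>
> 1. **First-order steps.** While $\|\nabla f(x)\|\ge\varepsilon_{\rm C}$, replace $x$ by $x-\nabla f(x)/L$.
> 2. **Second-order step.** Set $z_0=x$ and $\Sigma_0=0$. Set $H_0=\nabla^2f(x)$ if $\nu>0$, and $H_0=0$ otherwise. For $t=1,\dots,T$:
>    * Let $A_t=\Sigma_{t-1}+H_{t-1}$ and $P_t=e^{-\eta A_t}/\operatorname{tr}e^{-\eta A_t}$.
>    * Draw independently $g_t,g_t'\sim\mathcal N(0,P_t)$ and $s_t$ uniform on $(0,1)$.
>    * Set $y_t=z_{t-1}+r\sqrt{s_t}\,g_t$ and $z_t=y_t+r\sqrt{1-s_t}\,g_t'$.
>    * Set $H_t=\nabla^2f(y_t)$ and $\Sigma_t=\Sigma_{t-1}+H_t$.
> 3. **Test and update.** If all $y_t$ lie in $B(x,\delta)$ and (4.1) holds, return $x$ and these points. Otherwise replace $x$ by $z_T$ if $f(z_T)<f(x)$.

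Each $P_t$ is positive definite, so the Hessians exist almost surely.

### 4.2 Complexity

The first lemma is a standard regret bound, proved here for completeness.

**Lemma 4.1** *In each second-order step,*

$$\sum_{t=1}^T\langle P_t,H_t\rangle\le\lambda_{\min}(\Sigma_T)+\frac{\log n}\eta+\frac\eta2\sum_{t=1}^T\|H_t-H_{t-1}\|^2.$$

*Proof* The function $\Phi(A)=\log\operatorname{tr}e^{-\eta A}$ is convex, with gradient $-\eta P_t$ at $A_t$. Hence

$$\Phi(A_t)-\Phi(\Sigma_{t-1})\le-\eta\langle P_t,H_{t-1}\rangle.$$

Put $Q_t=H_t-H_{t-1}$, so that $\Sigma_t=A_t+Q_t$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, followed by Hoeffding's lemma in an eigenbasis of $Q_t$, gives

$$\Phi(\Sigma_t)-\Phi(A_t)\le\log\operatorname{tr}(P_te^{-\eta Q_t})\le-\eta\langle P_t,Q_t\rangle+\tfrac{\eta^2}2\|Q_t\|^2.$$

Add the two inequalities and sum over $t$. The result follows from $\Phi(0)=\log n$ and $\Phi(\Sigma_T)\ge-\eta\lambda_{\min}(\Sigma_T)$. □

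**Lemma 4.2** *Let Assumption 1.1 and (4.2) hold. Condition on the start of a second-order step at $x$, and let $\pi$ be the probability that the test following it terminates the algorithm. Then*

$$\mathbb E[f(x)-f(z_T)]\ge\frac{\varepsilon_{\rm E}\sigma^2}4-L\sigma^2\pi.$$

*Proof* For $g\sim\mathcal N(0,P)$ with $P\succ0$, Gaussian integration by parts gives

$$\frac d{ds}\mathbb E\,u(z+\sqrt s\,g)=\frac12\mathbb E\langle P,\nabla^2u(z+\sqrt s\,g)\rangle\qquad(s>0).\tag{4.3}$$

This holds when $\nabla u$ is Lipschitz. It also holds when $u$ is smooth and its derivatives up to order two grow at most exponentially. Given the past, $z_t-z_{t-1}$ has law $\mathcal N(0,r^2P_t)$. Integrating (4.3) over $(0,r^2)$ with $u=f$, and summing over $t$, yields

$$\mathbb E f(z_T)-f(x)=\frac{\sigma^2}{2T}\,\mathbb E\sum_{t=1}^T\langle P_t,H_t\rangle.\tag{4.4}$$

The sequence $z_0,y_1,z_1,\dots,y_T,z_T$ is a martingale, and $\operatorname{tr}P_t=1$. With $y_0=x$, it follows that $\mathbb E\|y_t-y_{t-1}\|^2\le r^2$. By (4.2) and Jensen's inequality, $\mathbb E\|H_t-H_{t-1}\|^2\le M^2r^{2\nu}$; for $\nu=0$ this follows directly from $\|H_t\|\le L$. Lemma 4.1 and the choices of $\eta$ and $T$ now give

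$$\mathbb E\Big[\frac1T\sum_{t=1}^T\langle P_t,H_t\rangle-\lambda_{\min}(\Sigma_T/T)\Big]\le Mr^\nu\sqrt{\frac{2\log(2n)}T}\le\frac{\varepsilon_{\rm E}}4.\tag{4.5}$$

Next we bound the probability of leaving the ball. Let $u(y)=\cosh(b\|y-x\|)$ with $b=\delta/\sigma^2$. This function is smooth and convex, and $\nabla^2u\preceq b^2uI$. By (4.3) and Gronwall's inequality, $\mathbb E u(z_T)\le e^{b^2\sigma^2/2}$. Doob's maximal inequality gives

$$\mathbb P\Big(\max_t\|y_t-x\|>\delta\Big)\le2e^{b^2\sigma^2/2-b\delta}=\frac1{8\kappa}.$$

If all $y_t$ lie in the ball and the algorithm does not terminate, then $\lambda_{\min}(\Sigma_T/T)\le-\varepsilon_{\rm E}$. In every case this eigenvalue is at most $L\le-\varepsilon_{\rm E}+2L$. Therefore

$$\mathbb E\lambda_{\min}(\Sigma_T/T)\le-\varepsilon_{\rm E}+2L\Big(\pi+\frac1{8\kappa}\Big)=-\frac34\varepsilon_{\rm E}+2L\pi.$$

Combining this with (4.4) and (4.5) proves the lemma. □

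**Theorem 4.1** *Under Assumptions 1.1 and 1.2 and condition (4.2), Algorithm 4.1 almost surely returns points satisfying (4.1). Its expected number of function, gradient and Hessian evaluations is at most an absolute constant times*

$$\frac{L\Delta}{\varepsilon_{\rm C}^2}+\Big(\frac\Delta{\sigma^2}+L\Big)\frac T{\varepsilon_{\rm E}}.\tag{4.6}$$

*If $\nu=1$ and Step 1 uses cubic regularization steps, the first term can be replaced by $\sqrt M\Delta\varepsilon_{\rm C}^{-3/2}$. In particular, for fixed $L,\Delta,M$ and $\varepsilon_{\rm E}\le\delta\le1$, the expected cost is*

* *$\tilde{\mathcal O}(\max\{\varepsilon_{\rm C}^{-2},\,\delta^{-2}\varepsilon_{\rm E}^{-3}\})$ with no continuity assumption on the Hessian;*
* *$\tilde{\mathcal O}(\max\{\varepsilon_{\rm C}^{-3/2},\,\delta^{-1}\varepsilon_{\rm E}^{-2}\})$ with a Lipschitz Hessian and cubic steps.*

*Proof* The value $f(x)$ never increases. Each gradient step decreases it by at least $\varepsilon_{\rm C}^2/(2L)$, so there are at most $2L\Delta/\varepsilon_{\rm C}^2$ such steps.

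Let $K$ be the number of second-order steps. For the analysis, perform the update of Step 3 at termination too. The quantities $\max\{f(x)-f(z_T),0\}$ then sum to at most $\Delta$, and termination occurs at most once. Summing Lemma 4.2 over the steps gives

$$\frac{\varepsilon_{\rm E}\sigma^2}4\,\mathbb E[K]\le\Delta+L\sigma^2.$$

Each second-order step costs $\mathcal O(T)$ evaluations. This proves (4.6) and almost sure termination.

For $\nu=1$, let $s$ globally minimize $\nabla f(x)^\top s+\frac12s^\top\nabla^2f(x)s+\frac M6\|s\|^3$. Nesterov and Polyak [16] show that

$$f(x+s)\le f(x)-\tfrac M{12}\|s\|^3,\qquad \|\nabla f(x+s)\|\le M\|s\|^2.$$

Hence at most $12\sqrt M\Delta\varepsilon_{\rm C}^{-3/2}$ cubic steps end with gradient norm at least $\varepsilon_{\rm C}$. Every other cubic step is followed by a second-order step, so there are at most $K$ of those. The last two bounds follow by substituting $\sigma$ and $T$. □

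With a Lipschitz Hessian and $\delta=\varepsilon_{\rm E}/M$, condition (4.1) implies (1.2) with curvature tolerance $2\varepsilon_{\rm E}$. The bound (4.6) thus contains (1.3) as a special case, up to logarithms.

## 5 Discussion

Continuity of the Hessian is not needed for a finite guarantee on the pointwise condition (1.2), provided that randomization is allowed. The bound of [11] survives its removal exactly in dimensions one to three. In higher dimensions one must accept the exponent $n$, assume more regularity, or weaken the test, for instance to (4.1).

We do not lower the exponents of cubic regularization for the pointwise test with a Lipschitz Hessian, which [4, 7] rule out in high dimension. Unlike [11], we have not treated inexact models. Algorithm 2.1 is practical only in small dimension. Two questions remain open: whether the mixed term in (3.1) is necessary when $n\ge4$ and $\varepsilon_{\rm C}$ is very small, and whether the curvature exponents of Theorem 4.1 are optimal for fixed $\delta$.

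## A Proof of Lemma 3.2

We add a rapid oscillation to a small Gaussian function. As the wavelength tends to zero, the oscillation disappears from values and gradients. It remains in the Hessians, where it acts as independent noise at distinct points.

**A periodic profile.** Choose $q\in((1+\kappa)^{-1},1)$ with $N(q^n-p)\le\omega/4$. Choose $\alpha>0$ so small that $\gamma=\varepsilon_{\rm E}+\alpha$ and $L'=L-2\alpha$ satisfy

$$\gamma\le L',\qquad \frac\gamma{\gamma+L'}<q.$$

Take a smooth $1$-periodic function $w$ with values in $[0,1]$ and mean $\gamma/(\gamma+L')$, vanishing outside an interval of length $q$ in each period. Since $-\gamma+(\gamma+L')w$ has mean zero, it is the second derivative of a smooth $1$-periodic function $\varphi$. Then $|\varphi''|\le L'$, and $\varphi''=-\gamma$ on a fraction at least $1-q$ of each period.

**A Gaussian function.** For each ball with rational center and radius, fix a smooth cutoff that equals one on the ball and is supported in the concentric ball of twice the radius. Enumerate the products of these cutoffs with the monomials of degree at most two as $\psi_1,\psi_2,\dots$. Scale $\psi_k$ by a positive constant so that its derivatives of orders $0,\dots,k+1$ have norm at most one. For $\zeta>0$ and independent standard normal variables $G_k$, set

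$$\Xi=\zeta\sum_{k\ge1}2^{-k}G_k\psi_k.$$

Almost surely, $\Xi$ is smooth and each of its derivatives is bounded.

Write $ju(x)=(u(x),\nabla u(x),\nabla^2u(x))$, with the last entry in the space of symmetric matrices. For distinct points $x_1,\dots,x_N$, the vectors $(j\psi_k(x_t))_{t\le N}$ span the space of all such data, because the cutoffs can isolate each point. Consequently,

$$(j\Xi(x_t))_{t\le N}\text{ is a nondegenerate Gaussian vector.}\tag{A.1}$$

**The hard functions.** Let $\Xi_0,\dots,\Xi_n$ be independent copies of $\Xi$. Put $\Theta(x)=x+(\Xi_1(x),\dots,\Xi_n(x))$, and let $J$ be its Jacobian. For $\ell>0$, define

$$f_\ell(x)=\Xi_0(x)+\ell^2\sum_{i=1}^n\varphi(\Theta_i(x)/\ell).$$

Its Hessian is

$$\nabla^2f_\ell=\nabla^2\Xi_0+J^\top\operatorname{diag}\big(\varphi''(\Theta_i/\ell)\big)J+\ell\sum_{i=1}^n\varphi'(\Theta_i/\ell)\nabla^2\Xi_i.\tag{A.2}$$

Choose $\beta\in(0,\Delta/4]$ with $\beta+L(2\sqrt n\beta+n\beta^2)\le\alpha$. Let $\mathcal G$ be the event that all the $\Xi_i$ and their first two derivatives are bounded in norm by $\beta$ on $\mathbb R^n$. Fix $\zeta$ so small that $\mathbb P(\mathcal G^c)\le\omega/4$. On $\mathcal G$ we have $\|J-I\|\le\sqrt n\beta$, and hence

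$$\|\nabla^2\Xi_0+J^\top DJ-D\|\le\alpha\qquad\text{whenever }\|D\|\le L.\tag{A.3}$$

For all $\ell$ below a deterministic threshold, it follows that $\|\nabla^2f_\ell\|\le L'+2\alpha=L$ and $|f_\ell|\le\Delta/2$ on the event $\mathcal G$. Thus $f_\ell\in\mathcal F$ on that event.

**An ideal oracle.** Let $x_1,\dots,x_N$ be the distinct points queried during the first $N$ calls, in order of first appearance. If there are fewer than $N$, append new points by a fixed measurable rule. The *record* of the run on $f_\ell$ is $a=(a_t)_{t\le N}$, where $a_t=jf_\ell(x_t)$. The algorithm sees only the entries it requests. The seed and $a_1,\dots,a_{t-1}$ determine $x_t$. The seed and the full record determine each event $E_m$.

Define an ideal oracle by using instead

$$a_t=j\Xi_0(x_t)+\big(0,\,0,\,J(x_t)^\top D_tJ(x_t)\big),\qquad D_t=\operatorname{diag}\big(\varphi''(U_{t,i})\big),$$

where the $U_{t,i}$ are uniform on $[0,1]$, independent of each other and of everything else. The matrix $D_t$ affects no answer until the Hessian at $x_t$ is requested. Hence each Hessian request at a point where none was made before uses a fresh independent matrix. This matrix has a diagonal entry equal to $-\gamma$ with probability at least $1-q^n$. In that case, on $\mathcal G$, the returned Hessian has an eigenvalue at most $-\gamma+\alpha=-\varepsilon_{\rm E}$ by (A.3). Therefore, for $m\le N$,

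$$\mathbb P_{\rm ideal}(E_m)\ge(1-q^n)^m-\frac\omega4\ge(1-p)^m-\frac\omega2.\tag{A.4}$$

**Convergence at fixed points.** Fix a tuple $X=(x_1,\dots,x_N)$ of distinct points, and put

$$b_\ell(X)=\big(j(f_\ell-\Xi_0)(x_t)\big)_t,\qquad b_0(X)=\big(0,\,0,\,J(x_t)^\top D_tJ(x_t)\big)_t.$$

By (A.1), the vectors $Y=(\Theta(x_t))_t$ and $W=(J(x_t))_t$ are jointly nondegenerate Gaussian. For every nonzero integer vector $k$ and every real vector $v$,

$$\mathbb E\exp\big(2\pi\mathrm i\,k^\top Y/\ell+\mathrm i\,v^\top W\big)\to0\qquad(\ell\to0).$$

Thus $(Y/\ell\bmod1,\,W)$ converges in law to $(U,W)$, with $U$ uniform on the torus and independent of $W$. The value and gradient entries of $b_\ell(X)$ tend to zero almost surely, as does the last term of (A.2). Hence $b_\ell(X)$ converges in law to $b_0(X)$.

**Convergence for adaptive queries.** Fix the seed, and let $X(a)$ be the tuple of points determined by a record $a$. Let $\varrho_X$ be the density of the Gaussian vector in (A.1).

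Condition on $\Xi_1,\dots,\Xi_n$ and $U$. In both experiments, $a_t$ is then $j\Xi_0(x_t)$ plus a known shift, and $x_t$ is a function of the earlier entries. By induction on $t$, the conditional law of $\Xi_0$ given those entries is the usual Gaussian conditional law, with $x_1,\dots,x_{t-1}$ treated as fixed points. Multiplying the successive conditional densities, and then averaging over $\Xi_1,\dots,\Xi_n$ and $U$, shows that the record has density

$$d_\ell(a)=\mathbb E\Big[\varrho_{X(a)}\big(a-b_\ell(X(a))\big)\Big].$$

Here $\ell=0$ denotes the ideal experiment.

For fixed $a$, the tuple $X(a)$ is fixed and $\varrho_{X(a)}$ is bounded and continuous. Convergence at fixed points therefore gives $d_\ell(a)\to d_0(a)$. By Scheffé's lemma, the laws of the records converge in total variation. Dominated convergence over the seed gives the same conclusion for the joint laws of the seed and the record.

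**Conclusion.** Choose $\ell$ so small that this total variation distance is at most $\omega/4$ and $f_\ell\in\mathcal F$ on $\mathcal G$. By (A.4), the run on $f_\ell$ satisfies

$$\mathbb P(E_m\mid\mathcal G)\ge\mathbb P(E_m)-\mathbb P(\mathcal G^c)\ge(1-p)^m-\omega\qquad(0\le m\le N).$$

The law of $f_\ell$ conditioned on $\mathcal G$ has all the required properties. □
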